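# How Many Starts Does Alternating Minimization Need in Perturbed Fourier Compressed Sensing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive Fourier sensor may measure at frequencies that differ from the nominal ones. Suppose that its $M$ measurements form $P$ blocks, each shifted by an unknown amount of at most $r$ grid steps. Malhotra *et al.* recover the signal and the shifts by alternating a square-root LASSO with line searches, restarted from several random guesses. We ask how many starts are needed. For $r<1/2$ and arbitrary shifts, one random start converges geometrically to within the noise level, with probability at least $1-e^{-cP}$. For $r>1/2$, the number of starts can be exponential in $P$, although the global minimizer is correct. However, if the start is drawn from the *same distribution as the shifts*, one start suffices for every $r$, unless the signal is concentrated near $O(r)$ points. Starting from the nominal frequencies can fail in that situation. These results hold for real $s$-sparse signals of length $N$ and suitable random base frequencies, with $M\gtrsim s\log^4N+\kappa P\log N$. Here $\kappa$ is a spectral peak-to-average ratio, which is $O(\log N)$ for signals with random signs.

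## I. Introduction

Compressed sensing recovers an $s$-sparse signal of length $N$ from $s\,\mathrm{polylog}\,N$ random Fourier measurements [2], provided that their frequencies are known. In magnetic resonance imaging (MRI) and related modalities, hardware delays displace the frequencies, and a whole group of measurements may share one displacement. Malhotra, Pandotra, Rajwade and Gurumoorthy [1] estimate these displacements together with the signal. Their algorithm alternates between a square-root LASSO (SQ-LASSO) [3] for the signal and a one-dimensional search for each displacement.

The objective is non-convex, so they restart the algorithm from random guesses. They report that about ten starts are enough, which calls for an explanation. With $P$ unknown displacements, a random guess lies near the truth only with probability exponentially small in $P$. We therefore ask how the required number of starts depends on $P$ and on the size of the displacements.

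### A. Relation to Previous Work

The convergence statement in [1] is conditional, and does not identify the limit with the true signal. The uniqueness arguments there for shared shifts treat the $P$ modulated copies of the signal as separate unknowns. For equal blocks, this requires $M\gtrsim sP$. The authors conjecture that far fewer measurements suffice, and leave error bounds for the global optimum open. If the perturbations are ignored, the error bounds of [4] do not vanish even without noise.

Most provable self-calibration methods concern unknown gains. They include convex lifting [5], [6], and non-convex methods with designed initializations for Gaussian or sub-Gaussian sensing [7], [8]. The closest in spirit is [9], which obtains near-linear sample complexity for alternating minimization in blind deconvolution with random dictionaries. We take from that literature the idea of a spectral flatness assumption. Convergence from a random start is known for Gaussian phase retrieval [10] and rank-one matrix sensing [11]. We know of no such result for unknown Fourier frequencies.

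Our proofs use the discrete Kadec theorem of Yu and Townsend [12], Gröchenig's approach to irregular sampling through Wirtinger's inequality [13], and Maurey's empirical method in the multiscale form used for Fourier matrices in [2], [14]. The positivity produced by a matched start is reminiscent of the Nishimori identity in Bayesian inference [15].

**Contributions:** We prove geometric convergence of the algorithm of [1] to the true signal and shifts, up to the noise level. The number of measurements is additive in $s$ and $P$, apart from $\kappa$ and logarithmic factors. We also determine how large the shifts may be for each kind of start:

| Shifts | Start | Converges for | Can fail for |
|---|---|---|---|
| arbitrary | arbitrary | $r<1/4$ | $r>1/4$ |
| arbitrary | zero or uniform | $r<1/2$ | $r>1/2$ |
| uniform | zero | $r<1$ | $r>1$ |
| any law | the same law | every $r$, for spread signals | |

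Finally, we bound the error of the global optimum, and show that the dependence on $\kappa$ cannot be removed.

### B. Organization of the Paper

Section II sets up the model, and Section III describes the algorithm. Section IV contains the theorems and their proofs. Section V discusses their scope.

## II. Problem Definition

Let $N=2n+1$, index vectors by $k=-n,\dots,n$, and put $\theta_k\triangleq2\pi k/N\in(-\pi,\pi)$. With $\iota=\sqrt{-1}$, define
$$\mathcal Fz(t)\triangleq\sum_kz_ke^{-\iota\theta_kt},\qquad \Theta\triangleq\mathrm{diag}(\theta_k),\qquad V_t\triangleq e^{-\iota t\Theta}.$$
We write $\|\cdot\|$ for the Euclidean norm, $\|\mathcal Fz\|_\infty$ for the supremum over real $t$, and $\mathrm{sinc}\,a\triangleq(\sin a)/a$.

The base frequencies $u_1,\dots,u_M$ are divided into known blocks $L_1,\dots,L_P$ of equal size. Block $p$ has an unknown shift $\beta_p\in[-r,r]$. For an $s$-sparse $x\in\mathbb R^N$, we observe
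$$y=A_\beta x+\eta,\qquad (A_\beta x)_i\triangleq M^{-1/2}\mathcal Fx(u_i+\beta_p)\quad(i\in L_p),\tag{1}$$
where $\eta\in\mathbb C^M$ is arbitrary noise. Block $p$ of $A_\beta$ equals $P^{-1/2}F_pV_{\beta_p}$, where $F_p$ is the Fourier matrix at the base frequencies of that block, scaled to have unit columns.

Throughout, the base frequencies follow one of three designs.

1. *On-grid, for $r<1/4$.* They are i.i.d. uniform on $\{0,\dots,N-1\}$.
2. *Off-grid, for $r<1/2$.* They are i.i.d. uniform on $[0,N)$.
3. *Short runs, for any $r$.* Each block consists of runs $v,v+\frac12,\dots,v+\frac{\ell-1}2$, with $\ell=\lceil8r\rceil$ and starting points $v$ i.i.d. uniform on $[0,N)$. This resembles an oversampled MRI readout.

In the first two designs we put $\ell=1$. Each block then has $b$ independent runs, and $M=Pb\ell$.

The effect of a shift is governed by $w\triangleq\Theta x$. We assume $w\ne0$, since otherwise the shifts have no effect. Define
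$$\omega\triangleq\|w\|,\qquad \mu_k\triangleq w_k^2/\omega^2,\qquad \kappa\triangleq\|\mathcal Fw\|_\infty^2/\omega^2.\tag{2}$$
Always $1\le\kappa\le s$. If the entries of $x$ have independent random signs, then $\kappa=O(\log N)$ with high probability, for any support and magnitudes (the Salem–Zygmund bound).

We call $x$ **$\rho$-spread** if $\sum_{\theta_k\notin U}\mu_k\ge\rho$ whenever $U$ is a union of at most $18r$ intervals of length $\rho$. This condition is needed only for large shifts.

Our standing assumption on $M$ and on the regularization parameter $\lambda$ is
$$\lambda\ge C\sqrt s,\qquad C\left(\lambda^2\log^4N+\kappa P\log N\right)\le M\le N,\tag{3}$$
with $C$ sufficiently large. The positive constants $c,C$ depend only on $r$ and on parameters named in the statement. Constants written $C_r$ depend only on $r$. Their values may change from line to line.

## III. Recovery Algorithm

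The objective of [1] is
$$J(z,\alpha)\triangleq\|z\|_1+\lambda\|y-A_\alpha z\|,\qquad z\in\mathbb R^N,\quad\alpha\in[-r,r]^P.$$

**Algorithm 1** ([1], with exact line searches). Choose a start $\alpha^0\in[-r,r]^P$. For $j=0,1,\dots$:

1. Let $x^j$ minimize $J(\cdot,\alpha^j)$. This is an SQ-LASSO.
2. Let $\alpha^{j+1}$ minimize $J(x^j,\cdot)$. This splits into $P$ searches over $[-r,r]$.

Ties may be broken arbitrarily. The *zero start* is $\alpha^0=0$. The *uniform start*, used in [1], has i.i.d. entries uniform on $[-r,r]$, independent of everything else. With several starts, the run of least objective value is returned.

For a guess $\alpha$, define its error, attenuation profile and margin by
$$d(\alpha)^2\triangleq\frac1P\sum_p(\beta_p-\alpha_p)^2,\qquad D_\alpha(\theta)\triangleq\frac1P\sum_p\cos\big(\theta(\beta_p-\alpha_p)\big),$$
$$\Gamma(\alpha)\triangleq\min_{|t|\le2r}\ \sum_k\mu_kD_\alpha(\theta_k)\,\mathrm{sinc}^2(\theta_kt/2).\tag{4}$$

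These definitions reflect the mechanism proved below. Step 1 returns approximately the vector with entries $D_\alpha(\theta_k)x_k$, which may be far from $x$. Step 2 then approximately maximizes $\sum_kx_k^2D_\alpha(\theta_k)\cos(\theta_kt)$ over the remaining error $t$ in each block. When the weights are non-negative, $t=0$ is a maximizer. Thus a start can succeed without being close to $\beta$.

## IV. Theoretical Results

We treat (A) the sensing matrices, (B) convergence from a start with positive margin, (C) the number of starts, (D) sharpness of the thresholds, (E) the global optimum, and (F) the block size.

### A. Properties of the Perturbed Fourier Matrix

The iterates depend on the base frequencies, so we need estimates that hold for all shifts at once. They follow from a sampling lemma.

**Lemma 1.** Let $\phi_1,\dots,\phi_m$, with $m\le N$, be independent copies of a random positively homogeneous function $\phi:\mathbb R^N\to[0,\infty)$. Suppose that
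$$|\phi(h)-\phi(h')|\le\max_{a\in\mathcal A}|\langle a,h-h'\rangle|,$$
where $\mathcal A$, which may depend on $\phi$, consists of at most $N^4$ complex vectors with $\|a\|_\infty\le K$. Put $S(h)=\frac1m\sum_i\phi_i(h)^2$ and $\bar S(h)=\mathbb E\phi(h)^2$. With probability at least $1-N^{-3}$, for all $h$,
$$S(h)\le C\left(\bar S(h)+\frac{K^2\|h\|_1^2\log^3N}{m}\right),$$
and the same holds with $S$ and $\bar S$ exchanged. The constant is absolute. ♣

*Proof:* Normalize $K=\|h\|_1=1$, so that $\phi(h)\le1$. Let $\mathbb P$ and $\hat{\mathbb P}$ be the law of $\phi$ and the empirical law. For dyadic $\tau\in[1/N,1]$, let $\mathcal N_\tau$ consist of all averages of $\lceil C\tau^{-2}\log N\rceil$ signed coordinate vectors. Then $\log|\mathcal N_\tau|\le C\tau^{-2}\log^2N$.

Apply the Chernoff bound to the events $\{\phi(h')>3\tau/4\}$, with a union bound over all $\tau$ and $h'\in\mathcal N_\tau$. With the stated probability, each of the two measures of every such event is at most twice the other, plus $C\tau^{-2}\log^2N/m$.

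Given $h$, form a random $h'\in\mathcal N_\tau$ by averaging independent signed coordinate vectors of mean $h$. For each fixed $\phi$, Hoeffding's inequality shows that $|\phi(h)-\phi(h')|>\tau/4$ has probability at most $1/(2N)$. By Fubini's theorem, some $h'$ makes this exceptional set have measure at most $1/N$ under both laws. Hence
$$\hat{\mathbb P}(\phi(h)>\tau)\le2\,\mathbb P(\phi(h)>\tau/2)+C\tau^{-2}\log^2N/m,$$
and likewise with the laws exchanged. Multiply by $\tau^2$ and sum over the $O(\log N)$ levels. The result follows because, for $0\le\phi\le1$,
$$\phi^2\le4N^{-2}+4\sum_\tau\tau^21_{\phi>\tau},\qquad \sum_\tau\tau^21_{\phi>\tau/2}\le6\phi^2.\quad ♣$$

Define $E_p\triangleq F_p^*F_p-I$ and
$$\|h\|_*\triangleq\|h\|+\frac{\|h\|_1}{\lambda},\qquad \psi_p(h)\triangleq\sup_{|t|,|t'|\le3r}|\langle V_th,E_pV_{t'}w\rangle|.$$

**Lemma 2.** There is $B=B(r)\ge1$ with the following property. Let $0<\epsilon<1$, and assume (3) with $C=C(r,\epsilon)$. With probability at least $1-N^{-2}$, for all $h\in\mathbb R^N$ and $\alpha\in[-r,r]^P$,
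$$\|A_\alpha h\|\le B\|h\|_*,\qquad \|h\|_*\le B\left(\|A_\alpha h\|+\|h\|_1/\lambda\right),\tag{5}$$
$$\max_p\psi_p(w)\le\epsilon\omega^2,\tag{6}$$
$$\Big(\frac1P\sum_p\psi_p(h)^2\Big)^{1/2}\le\epsilon\omega\|h\|_*.\quad ♣\tag{7}$$

A single block may have far fewer than $s$ rows, so it need not obey a restricted isometry property. Inequality (7) is the substitute.

*Proof:* Write $H=\mathcal Fh$, and let $v$ be a random starting point. In every design, $\mathbb E|H(v+t)|^2=\|h\|^2$ and $\mathbb EE_p=0$. Bernstein's derivative inequality gives $\|H'\|_\infty\le\pi\|H\|_\infty$. Consequently, $\|H\|_\infty$ is at most twice the maximum of $|H|$ over the $4N$ points of $\frac14\mathbb Z$ in a period. Lemma 1 therefore applies, with $K=2$ and $m=Pb$, to
$$\phi^+(h)=\sup_{|t|\le r+\ell/2}|H(v+t)|,\qquad \phi^-(h)=\min_{|t|\le r}\Big(\frac1\ell\sum_{i=0}^{\ell-1}|H(v+t+i/2)|^2\Big)^{1/2}.$$
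For every $\alpha$, the quantity $\|A_\alpha h\|^2$ lies between the empirical mean squares of $\phi^-(h)$ and $\phi^+(h)$. Taylor expansion about $v$ gives $(\mathbb E\phi^+(h)^2)^{1/2}\le e^{\pi(r+\ell/2)}\|h\|$. To prove (5), it remains to show that $\mathbb E\phi^-(h)^2\ge\|h\|^2/C_r$.

For design 1, this follows from [12, Corollary 2.2]. That result states that whenever $|t_i|\le r<1/4$,
$$\frac1N\sum_{i=0}^{N-1}|H(i+t_i)|^2\ge(\cos\pi r-\sin\pi r)^2\|h\|^2.$$

For the other designs, let $I$ be a disjoint union of intervals $I_i$ with $t_i\in I_i\subset[t_i-a,t_i+a]$. Wirtinger's inequality, applied to $H-H(t_i)$ on either side of $t_i$, gives
$$\|H\|_{L^2(I)}\le\Big(2a\sum_i|H(t_i)|^2\Big)^{1/2}+\frac{2a}\pi\|H'\|_{L^2(I)}.\tag{8}$$

For design 2, choose an integer $q$ with $a=r+1/(2q)<1/2$. For $0\le i<qN$, let $t_i$ minimize $|H|$ within distance $r$ of $v+i/q$. Every point of the period is within distance $a$ of some $t_i$. Apply (8) to the Voronoi cells of the distinct points. Since $\|H'\|_{L^2}\le\pi\|H\|_{L^2}$ on a period, we obtain $(1-2a)^2N\|h\|^2\le\sum_i|H(t_i)|^2$. Averaging over $v$ yields $\mathbb E\phi^-(h)^2\ge(1-2a)^2\|h\|^2/q$.

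For design 3, apply (8) with $a=1/4$ to the minimizing run. Its cells fill an interval $I$ of length $\ell/2$. As $\ell\ge8r$, there are fixed intervals $I_-$ and $I_+$, of lengths $\ell/4$ and $3\ell/4$, with $v+I_-\subset I\subset v+I_+$. Taking root mean squares over $v$ gives
$$\frac{\sqrt\ell}{2}\|h\|\le\sqrt{\ell/2}\,\big(\mathbb E\phi^-(h)^2\big)^{1/2}+\frac{\sqrt{3\ell}}4\|h\|.$$
This proves (5).

Next, restrict $t,t'$ in $\psi_p$ to the set $\mathcal T$ of midpoints of $N^2$ equal subintervals of $[-3r,3r]$. Since $\|E_p\|\le N$, this changes $\psi_p(h)$ by at most $6\pi r\omega\|h\|/N\le\epsilon\omega\|h\|/2$.

For fixed $f,g\in\mathbb C^N$, the number $\langle f,E_pg\rangle$ is the centered mean of $b$ independent copies of a variable $Y$, namely the average of $\overline{\mathcal Ff}\,\mathcal Fg$ over one run. We have
$$|Y|\le\|\mathcal Ff\|_\infty\|\mathcal Fg\|_\infty,\qquad \mathbb E|Y|^2\le\min\left\{\|\mathcal Ff\|_\infty^2\|g\|^2,\ \|f\|^2\|\mathcal Fg\|_\infty^2\right\}.\tag{9}$$
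Take $g=V_{t'}w$, and let $f$ be either $V_tw$ or a coordinate vector. Since $b\ge\kappa\log N$, Bernstein's tail inequality and a union bound show that, with probability at least $1-N^{-3}$,
$$|\langle V_tw,E_pV_{t'}w\rangle|\le C_0\omega^2\sqrt{\frac{\kappa\log N}b},\qquad \|E_pV_{t'}w\|_\infty\le K\triangleq C_0\omega\sqrt{\frac{\log N}b}$$
for all $p$ and all $t,t'\in\mathcal T$. Here $C_0$ is absolute. The first inequality proves (6).

Let $\mathcal G_p$ be the event that the second inequality holds in block $p$ for all $t'\in\mathcal T$. The functions
$$\phi_p(h)\triangleq1_{\mathcal G_p}\max_{t,t'\in\mathcal T}|\langle h,V_{-t}E_pV_{t'}w\rangle|$$
are i.i.d. and satisfy the hypothesis of Lemma 1 with this $K$. Expand both exponentials in power series, and use (9) together with $\|\mathcal F\Theta^iw\|_\infty\le\pi^i\sqrt\kappa\,\omega$. This gives
$$(\mathbb E\phi_p(h)^2)^{1/2}\le e^{6\pi r}\omega\|h\|\sqrt{\kappa/b}.$$
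Lemma 1, with $m=P$, now yields
$$\frac1P\sum_p\phi_p(h)^2\le C_r\omega^2\left(\frac\kappa b\|h\|^2+\frac{\log^4N}{Pb}\|h\|_1^2\right).$$
By (3), this is at most $\epsilon^2\omega^2\|h\|_*^2/4$, which proves (7). The total failure probability is at most $4N^{-3}\le N^{-2}$. ♣

### B. Convergence of Algorithm 1

We first describe one iteration from an arbitrary guess.

**Lemma 3.** Assume (5)–(7), $\epsilon\le1/(4B)$ and $\lambda\ge\sqrt s/\epsilon$. Let $z$ minimize $J(\cdot,\alpha)$, and let $\alpha'$ minimize $J(z,\cdot)$. Put $d=d(\alpha)$, $D=\mathrm{diag}(D_\alpha(\theta_k))$ and $R(\xi)=\|A_\beta x-A_\xi Dx\|$. Then, for every $\xi\in[-r,r]^P$,
$$\|x-Dx\|\le\omega d,\qquad R(\xi)\le2\omega(d+d(\xi)),\tag{10}$$
$$\Big|R(\xi)^2-\|x-Dx\|^2-2\sum_kx_k^2D_\alpha(\theta_k)\big(1-D_\xi(\theta_k)\big)\Big|\le\epsilon\omega^2(d+d(\xi))^2,\tag{11}$$
$$\|z-Dx\|_*\le C_r(\epsilon\omega d+\|\eta\|),\tag{12}$$
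$$R(\alpha')\le R(\xi)+C_r(\epsilon\omega d+\|\eta\|).\quad ♣\tag{13}$$

*Proof:* Put $\Delta=\beta-\alpha$ and $q_p(\xi)=V_{\beta_p}x-V_{\xi_p}Dx$. We have
$$D=\frac1{2P}\sum_{p}(V_{\Delta_p}+V_{-\Delta_p}),\qquad (V_t-V_{t'})x=-\iota\int_{t'}^tV_\tau w\,\mathrm d\tau.$$
Hence $q_p(\xi)$ is the integral of $V_\tau w$ against a complex measure on $[-3r,3r]$ of total variation at most $m_p=|\beta_p-\xi_p|+d$. It follows that
$$\|q_p\|\le\omega m_p,\qquad |\langle q_p,E_pq_p\rangle|\le\epsilon\omega^2m_p^2,\qquad |\langle V_th,E_pq_p\rangle|\le\psi_p(h)m_p\quad(|t|\le r).\tag{14}$$
The root mean square of the $m_p$ is at most $d+d(\xi)$. Also, $R(\xi)^2=\frac1P\sum_p\|F_pq_p\|^2$, and
$$\|q_p(\xi)\|^2=\|x-Dx\|^2+2\sum_kx_k^2D_\alpha(\theta_k)\Big(1-\cos\big(\theta_k(\beta_p-\xi_p)\big)\Big).$$
These facts prove (10) and (11), with $\xi=\beta$ for the first part of (10).

For (12), put $g=z-Dx$ and $e=A_\beta x-A_\alpha Dx$. Since $g$ and $x$ are real,
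$$\frac1P\sum_p\mathrm{Re}\langle V_{\alpha_p}g,q_p(\alpha)\rangle=\sum_kg_kx_k\Big(\frac1P\sum_p\cos(\theta_k\Delta_p)-D_\alpha(\theta_k)\Big)=0.$$
Only the terms containing $E_p$ therefore contribute to $\mathrm{Re}\langle A_\alpha g,e\rangle$. By (14), (7) and Cauchy–Schwarz, their contribution has modulus at most $2\epsilon\omega d\|g\|_*$. Thus $f=e+\eta$ satisfies
$$|\mathrm{Re}\langle A_\alpha g,f\rangle|\le(2\epsilon\omega d+B\|\eta\|)\|g\|_*,\qquad \|f\|\le4\omega d+\|\eta\|.\tag{15}$$

The vector $Dx$ is $s$-sparse, so $\|Dx\|_1-\|z\|_1\le2\sqrt s\|g\|-\|g\|_1$. The inequality $J(z,\alpha)\le J(Dx,\alpha)$ then gives
$$\|f-A_\alpha g\|+\|g\|_1/\lambda\le\|f\|+2\epsilon\|g\|_*.$$
Square both sides and discard the non-negative cross term on the left:
$$\|A_\alpha g\|^2+\|g\|_1^2/\lambda^2\le2\,\mathrm{Re}\langle A_\alpha g,f\rangle+4\epsilon\|f\|\|g\|_*+4\epsilon^2\|g\|_*^2.$$
By (5), the left side is at least $\|g\|_*^2/(2B^2)$. The last term on the right is at most half of this amount. Substituting (15) proves (12).

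Finally, $\|y-A_\xi z\|$ differs from $R(\xi)$ by at most $B\|g\|_*+\|\eta\|$, for every $\xi$. Since $\alpha'$ minimizes $\|y-A_\xi z\|$, (13) follows. ♣

**Theorem 1.** Fix $x$ and $\gamma>0$, and assume (3) with $C=C(r,\gamma)$. With probability at least $1-N^{-2}$ over the base frequencies, the following holds for all $\beta$, all $\eta$ and all starts with $\Gamma(\alpha^0)\ge\gamma$:
$$\|x^j-x\|+\omega\,d(\alpha^j)\le C\left(2^{-j}\omega+\|\eta\|\right)\qquad(j\ge0).\quad ♣\tag{16}$$

*Proof:* Work on the event of Lemma 2, with $\epsilon\le\min\{1/(4B),\gamma/8\}$ to be chosen. Consider an iteration from a guess $\alpha$ with $\Gamma(\alpha)\ge\gamma/2$. Write $d=d(\alpha)$ and $d'=d(\alpha')$. The identity $2(1-\cos a)=a^2\mathrm{sinc}^2(a/2)$ gives
$$2\sum_kx_k^2D_\alpha(\theta_k)\big(1-D_{\alpha'}(\theta_k)\big)\ge\frac\gamma2\omega^2d'^2.$$
Apply (11) at $\xi=\alpha'$ and at $\xi=\beta$, where $D_\beta\equiv1$. We obtain
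$$\frac\gamma2\omega^2d'^2\le R(\alpha')^2-R(\beta)^2+\epsilon\omega^2(3d^2+2d'^2).$$
By (10) and (13), $R(\alpha')^2-R(\beta)^2\le4\omega dT+T^2$, with $T=C_r(\epsilon\omega d+\|\eta\|)$. Using $2\omega d\|\eta\|\le\epsilon\omega^2d^2+\|\eta\|^2/\epsilon$, we conclude that
$$\gamma\omega^2d'^2\le C_r\left(\epsilon\omega^2d^2+\|\eta\|^2/\epsilon\right).$$
Fix $\epsilon$ so that $\sqrt{C_r\epsilon/\gamma}\le\min\{1/2,1/(4\pi r)\}$. Since $d\le2r$, there is $C_1=C_1(r,\gamma)$ with
$$d'\le\min\{d/2,\ 1/(2\pi)\}+C_1\|\eta\|/\omega.\tag{17}$$

Suppose that $C_1\|\eta\|\le\omega/(2\pi)$. Then $d'\le1/\pi$, and so $D_{\alpha'}(\theta_k)\ge1-\pi^2d'^2/2\ge1/2$. As $D_{\alpha^0}\le1$, this gives
$$\Gamma(\alpha')\ge\Gamma(\beta)/2\ge\Gamma(\alpha^0)/2\ge\gamma/2.$$
Hence (17) applies at every iteration, and $d(\alpha^j)\le2^{1-j}r+2C_1\|\eta\|/\omega$. If instead $C_1\|\eta\|>\omega/(2\pi)$, then $d(\alpha^j)\le2r\le4\pi rC_1\|\eta\|/\omega$ directly.

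In both cases, (10) and (12) give $\|x^j-x\|\le C_r(\omega d(\alpha^j)+\|\eta\|)$, which proves (16). ♣

Compressible signals are covered as well. By (5), a real tail $h$ added to $x$ acts as extra noise of norm at most $B\|h\|_*$.

### C. The Number of Starts

The event in Theorem 1 does not depend on the shifts or on the start. It remains to estimate the margin.

**Theorem 2.** Fix $x$ and assume (3). With probability at least $1-N^{-2}$ over the base frequencies, (16) holds in each of the following cases. Where the shifts or the start are random, it holds with probability at least $1-e^{-cP}$ over their draw.

(a) $r<1/4$, and both $\beta$ and $\alpha^0$ are arbitrary.

(b) $r<1/2$, $\beta$ is arbitrary, and the start is zero or uniform.

(c) $r<1$, the $\beta_p$ are i.i.d. uniform on $[-r,r]$, and the start is zero or uniform.

(d) $r$ is arbitrary, $x$ is $\rho$-spread, and all the $\beta_p$ and $\alpha^0_p$ are independent with a common law on $[-r,r]$.

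In (d), the constants depend on $r$ and $\rho$, but not on the law. ♣

*Proof:* Let $\bar\Gamma$ be the margin (4) computed with $\mathbb ED_{\alpha^0}$ in place of $D_{\alpha^0}$. We first show that $\bar\Gamma\ge\nu$ for a constant $\nu>0$.

If $r<1$, the sinc factor in (4) is at least $\mathrm{sinc}^2(\pi r)>0$. It is then enough to bound the mean profile from below on $[-\pi,\pi]$.

- In (a), the profile is at least $\cos2\pi r$.
- In (b), it is at least $\cos\pi r$ for the zero start. A uniform start multiplies this profile, in expectation, by $\mathrm{sinc}(r\theta)\ge\mathrm{sinc}(\pi r)$.
- In (c), the mean profile is $\mathrm{sinc}(r\theta)$ or $\mathrm{sinc}^2(r\theta)$.

In (d), let $\varphi$ be the characteristic function of the common law. Independence gives
$$\mathbb ED_{\alpha^0}(\theta)=|\varphi(\theta)|^2\ge0.\tag{18}$$
For $|t|\le2r$, the function $f(\theta)=\varphi(\theta)\,\mathrm{sinc}(\theta t/2)$ is the characteristic function of a probability measure on $[-2r,2r]$. We claim that every characteristic function of such a measure satisfies
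$$\sum_k\mu_k|f(\theta_k)|^2\ge\nu(r,\rho)>0.\tag{19}$$

Suppose not, and take a sequence of functions and $\rho$-spread signals along which the sum tends to zero. Regard the weights $\mu_k$ as a probability measure on $[-\pi,\pi]$. Along a subsequence, these measures converge weakly to some $\mu$, and the functions converge uniformly on $[-\pi,\pi]$ to a function $f$ of the same kind. Then $\mu$ is carried by the zeros of $f$.

The function $f$ is entire, with $f(0)=1$ and $|f(\theta)|\le e^{2r|\theta|}$. Jensen's formula on the circle of radius $e\pi$ shows that it has at most $2\pi er<18r$ zeros in $[-\pi,\pi]$. Open intervals of length $\rho$ about these zeros carry mass tending to one along the subsequence. This contradicts the spread condition and proves (19).

It remains to pass from $\bar\Gamma$ to $\Gamma$ in the random cases. The profile is an average of $P$ independent functions, each bounded by one and $2r$-Lipschitz. Hoeffding's inequality on a finite net of $[-\pi,\pi]$ gives
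$$\Pr\big(\Gamma(\alpha^0)<\nu/2\big)\le Ce^{-cP}.$$

For small $P$, divide $[-r,r]$ into $Q=\lceil2\pi r\rceil$ equal cells. In each random case, $\beta_p$ and $\alpha^0_p$ share a cell with probability at least $1/Q$; in (d), this follows from Cauchy–Schwarz. If they do so for every $p$, then $D_{\alpha^0}\ge1/2$ on $[-\pi,\pi]$, and $\Gamma(\alpha^0)\ge\Gamma(\beta)/2\ge\nu/2$.

The failure probability is therefore at most $\min\{Ce^{-cP},1-Q^{-P}\}$. For a suitable $c'>0$, this is at most $e^{-c'P}$ for all $P\ge1$. Now apply Theorem 1 with $\gamma=\nu/2$. ♣

In case (b), $T$ independent uniform starts all fail with probability at most $e^{-cPT}$. The guarantee thus improves as the number of unknown shifts grows.

### D. Sharpness of the Thresholds

When the initial profile is negative on the support of the signal, the iteration can remain trapped with the wrong sign.

**Theorem 3.** Let $\eta=0$, and consider any one of the following cases.

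(a) $r>1/4$, all $\beta_p=r$, and all $\alpha^0_p=-r$.

(b) $r>1/2$, all $\beta_p=r$, and the start is zero or uniform.

(c) $r>1$, the $\beta_p$ are i.i.d. uniform on $[-r,r]$, and the start is zero.

There is an open interval $I\subset(0,\pi)$, depending only on $r$ and the case, with the following property. Fix $x$ supported on $\{k:\theta_k\in I\}$, and assume (3). With probability at least $1-N^{-2}$ over the base frequencies,
$$\|x^j-x\|\ge\|x\|\qquad\text{for every }j\ge0.$$
Where the shifts or the start are random, this holds with probability at least $1-e^{-cP}$ over their draw. ♣

*Proof:* Choose $\theta_*\in(0,\pi)$ such that, in the respective cases,
$$2r\theta_*\in(\pi/2,\pi),\qquad r\theta_*\in(\pi/2,\pi),\qquad r\theta_*\in(\pi,2\pi).$$
Put $a_j=D_{\alpha^j}(\theta_*)$. The mean of $a_0$ is $\cos2r\theta_*$ in (a). It is $\cos r\theta_*$ or $\cos(r\theta_*)\,\mathrm{sinc}(r\theta_*)$ in (b), and $\mathrm{sinc}(r\theta_*)$ in (c). All these numbers are negative. By Hoeffding's inequality, $a_0\le-c_0$ with the stated probability, for some $c_0=c_0(r)>0$.

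Take $I=(\theta_*-\epsilon,\theta_*+\epsilon)$ with $\epsilon$ small, and work on the event of Lemma 2. Apply (10), (11) and (13) with $\alpha=\alpha^j$, using $\xi=\alpha^0$ as the competitor. This gives
$$\sum_kx_k^2D_{\alpha^j}(\theta_k)D_{\alpha^{j+1}}(\theta_k)\ge\sum_kx_k^2D_{\alpha^j}(\theta_k)D_{\alpha^0}(\theta_k)-C_r\epsilon\omega^2.$$
Every profile is bounded by one and $2r$-Lipschitz, and $\omega\le\pi\|x\|$. Hence
$$a_ja_{j+1}\ge a_ja_0-C_r\epsilon.$$
If $a_j\le-c_0/2$, it follows that $a_{j+1}\le a_0+2C_r\epsilon/c_0\le-c_0/2$, for small $\epsilon$. By induction, this holds for all $j$. Then (12) gives
$$\langle x^j,x\rangle\le(-c_0/2+C_r\epsilon)\|x\|^2\le0,$$
and therefore $\|x^j-x\|\ge\|x\|$. ♣

In case (b), the probability that any of $T$ uniform starts succeeds is at most $Te^{-cP}$. Exponentially many starts are therefore necessary.

The signals in Theorem 3 can be $\rho$-spread, with $\rho$ depending only on $r$: take $\lfloor18r\rfloor+1$ equal, well-separated spikes in $I$. For such a signal, $r>1$ and uniform shifts, Theorems 2(d) and 3(c) apply together. For large $P$, a random start then succeeds with high probability, while the start at the nominal frequencies fails.

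### E. Bound for the Global Optimum

The next result shows that, for spread signals, the failures above are caused by the start alone. It also justifies selecting the run of least objective value.

**Theorem 4.** Fix $x$, and suppose that $r<1/2$ or that $x$ is $\rho$-spread. Assume (3). With probability at least $1-N^{-2}$, for all $\beta,\eta,\alpha$ and every minimizer $z$ of $J(\cdot,\alpha)$,
$$c\big(\|z-x\|+\omega d(\alpha)\big)-C\|\eta\|\ \le\ \frac{J(z,\alpha)-J(x,\beta)}\lambda\ \le\ C\omega d(\alpha).\tag{20}$$
In particular, every global minimizer satisfies $\|z-x\|+\omega d(\alpha)\le C\|\eta\|$. ♣

*Proof:* There is a constant $\nu>0$ such that $\sum_k\mu_k\mathrm{sinc}^2(\theta_kt)\ge\nu$ for $|t|\le2r$. For $r<1/2$, take $\nu=\mathrm{sinc}^2(2\pi r)$. For a spread signal, use (19).

Work on the event of Lemma 2, with the notation of Lemma 3. Taking $\xi=\alpha$ in (11) gives
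$$R(\alpha)^2\ge\sum_kx_k^2\big(1-D_\alpha(\theta_k)^2\big)-4\epsilon\omega^2d^2.$$
By convexity, $1-D_\alpha(\theta)^2\ge\frac1P\sum_p\sin^2(\theta\Delta_p)$. Hence $R(\alpha)^2\ge(\nu-4\epsilon)\omega^2d^2$.

Since $\|z\|_1\ge\|x\|_1-\sqrt s\|z-x\|$, the middle term of (20) is at least
$$R(\alpha)-B\|z-Dx\|_*-2\|\eta\|-\epsilon\|z-x\|.$$
For sufficiently small $\epsilon$, (10) and (12) give the lower bound in (20).

For the upper bound, use $J(z,\alpha)\le J(x,\alpha)$ and
$$\|A_\beta x-A_\alpha x\|\le R(\alpha)+B\|x-Dx\|_*\le(4+2B)\omega d.$$
The last step uses the $s$-sparsity of $x-Dx$. ♣

By (20), if one of several runs satisfies (16), then so does the run of least objective value, with a larger constant.

### F. The Required Block Size

Stable recovery of $s$-sparse signals requires $M\gtrsim s$ even with known frequencies. We now show that the term $\kappa P$ in (3) is also needed.

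**Theorem 5.** Use design 1 or 2, and let $m$ be an integer with $1\le m\le n/4$. There are distinct real $8m$-sparse signals $x,x'$, both with $\kappa\le4m$, such that with probability at least $0.9$ some $\beta'\in[-r,r]^P$ satisfies
$$\|A_{\beta'}x'-A_0x\|\le16\sqrt{b/m}\,\|x'-x\|.$$
On this event, an estimator whose error is at most $C\|\eta\|$ for both signals, for all shifts and noise vectors, requires $M\ge mP/(256C^2)$. ♣

*Proof:* Let $T_k=(1-|k|/m)_+$ and $w_k=T_{k-m}-T_{k+m}$. Since $w_0=0$, we can choose $x$ with $\Theta x=w$ and $x_0=0$. The transform of $T$ is a Fejér kernel, with mean one and maximum $m$. Thus $W=\mathcal Fw$ satisfies
$$\mathbb E|W(u)|\le2,\qquad\|W\|_\infty\le2m,\qquad\omega^2\ge4m/3,$$
and so $\kappa\le3m$.

Put $h_k=(w_{k-2m}-w_{k+2m})/2$ and $\chi(t)=\sin(\theta_{2m}t)$. Then $\|h\|^2=\omega^2/2\ge2m/3$ and $\mathcal Fh=\chi\,(\mathcal Fx)'$. For small $\tau>0$, the signal $x'=x+\tau h$ is $8m$-sparse and has $\kappa\le4m$.

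Let $i(p)\in L_p$ maximize $|W(u_i)|$, and put $\beta'_p=-\tau\chi(u_{i(p)})$. Uniformly in the base frequencies, for $i\in L_p$,
$$\mathcal Fx'(u_i+\beta'_p)-\mathcal Fx(u_i)=-\iota\tau\big(\chi(u_i)-\chi(u_{i(p)})\big)W(u_i)+O(\tau^2).$$
The first-order term vanishes at $i=i(p)$. After normalization, its squared norm is at most
$$\frac{4\tau^2}M\sum_p\ \sum_{\substack{i,i'\in L_p\\ i\ne i'}}|W(u_i)|\,|W(u_{i'})|,$$
whose expectation is at most $16b\tau^2$. By Markov's inequality, with probability at least $0.9$ it is at most $160b\tau^2\le240(b/m)\|x'-x\|^2$. Taking $\tau$ small proves the first assertion.

Given $y=A_0x$, the estimator must return $x$. The same data arise from $x'$ with noise of norm at most $16\sqrt{b/m}\,\|x'-x\|$. Hence $16C\sqrt{b/m}\ge1$, which proves the second assertion. ♣

## V. Conclusions and Discussion

For shifts shared by blocks, the number of uniform starts needed by Algorithm 1 changes sharply at half a grid step. Below that value, it is bounded independently of $s$, $N$ and $P$. Above it, it can be exponential in $P$. Matching the law of the start to that of the shifts removes this threshold for spread signals, because the mean attenuation (18) is a squared modulus. The experiments in [1] use such a matched start. For signals with random signs, $(s+P)\,\mathrm{polylog}\,N$ measurements suffice, which confirms in this setting the conjecture of [1] that joint estimation saves measurements.

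Our results have limitations. For independent on-grid base frequencies, we prove convergence only for $r<1/4$, so the on-grid experiments of [1] with $r=0.5$ and $r=1$ are not covered. The restriction enters only through the lower bound in (5), which we require for all shifts at once. We have not optimized the constants or the logarithmic factors. Wavelet sparsity, complex signals, and the frequency-dependent perturbations of tomography remain open.

## References

[1] E. Malhotra, H. Pandotra, A. Rajwade, and K. S. Gurumoorthy, "Signal recovery in perturbed Fourier compressed sensing," arXiv:1708.01398, 2017.

[2] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[3] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root lasso: pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.

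[4] M. A. Herman and T. Strohmer, "General deviants: an analysis of perturbations in compressed sensing," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[5] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, 2015.

[6] Y. Ni and T. Strohmer, "Auto-calibration and biconvex compressive sensing with applications to parallel MRI," arXiv:2401.10400, 2024.

[7] V. Cambareri and L. Jacques, "Through the haze: a non-convex approach to blind gain calibration for linear random sensing models," arXiv:1610.09028, 2016.

[8] Y. Li, K. Lee, and Y. Bresler, "Blind gain and phase calibration via sparse spectral methods," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] K. Lee, Y. Li, M. Junge, and Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[10] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval," *Math. Program.*, vol. 176, 2019.

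[11] K. Lee and D. Stöger, "Randomly initialized alternating least squares: fast convergence for matrix sensing," *SIAM J. Math. Data Sci.*, vol. 5, 2023.

[12] A. Yu and A. Townsend, "On the stability of unevenly spaced samples for interpolation and quadrature," arXiv:2202.04722, 2022.

[13] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, vol. 59, 1992.

[14] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM SODA*, 2016.

[15] L. Zdeborová and F. Krzakala, "Statistical physics of inference: thresholds and algorithms," *Adv. Phys.*, vol. 65, 2016.
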